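\documentclass[onecolumn,notitlepage,prl]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Y}{\mathcal Y}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{Re-entrant mobility edges of the random graph Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the Laplacian on the Poisson Galton--Watson tree, the local limit of
the random graph with mean connectivity $2c$. Aspelmeier and Zippelius
questioned the existence of a mobility edge on the percolating cluster, because
discrete eigenvalues occur throughout its spectrum. We show that discarding
these eigenvalues need not restore a single band of extended states. For an
unbounded open set of values of $c$ there are four successive energy intervals
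in which absolutely continuous spectrum is present, absent, present and absent.
None of them is a spectral gap. The cause is a cusp in the stability eigenvalue
at particular jumps of the integrated density of states. Here a mobility edge
means a boundary point of the absolutely continuous spectrum; singular
continuous spectrum is not excluded.
\end{abstract}

\maketitle

Sparse random graphs are among the simplest disordered systems expected to have
both conducting and insulating energies. Take $N$ nodes, link each pair
independently with probability $2c/N$, and let
$(\Gamma\psi)(v)=\sum_{w\sim v}(\psi(v)-\psi(w))$ be the Laplacian. Approximate
and numerical treatments give one band of extended states with localised tails
\cite{BM}. Aspelmeier and Zippelius \cite{AZ} isolated the percolating cluster
and gave evidence that its integrated density of states has jumps throughout
the spectrum, which led them to doubt that a sharp mobility edge exists. Their
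argument leaves a natural way out: the countably many discrete eigenvalues
could simply be embedded in a single band with an ordinary edge.

Rigorous work on such questions has mostly concerned adjacency operators and
the Anderson model. Galton--Watson trees of large Poisson degree have absolutely
continuous spectrum \cite{AB}, whereas slightly supercritical percolation on a
regular tree has none \cite{BO}. The averaged density of states has an absolutely
continuous part in both cases \cite{BCS}. For the Anderson model on a regular
tree, the stability criterion of \cite{AAT} was developed in \cite{AW,Bapst}.
Aggarwal and Lopatto \cite{AL} obtained mobility edges at large degree by proving
that the stability eigenvalue is locally monotone in the energy; several edges
can occur there if the prescribed potential density has several modes. Closest
to our subject are the numerical observation that the spectrum of
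three-dimensional quantum percolation fragments near the energies of finitely
supported states \cite{SWF}, and the study of zero energy for adjacency matrices
at small connectivity \cite{Harris,BG}. We know of no earlier proof of
fragmentation for the random graph Laplacian.

Here we construct examples, at arbitrarily large $c$, in which the absolutely
continuous spectrum is disconnected. We first show that the integral equation of
\cite{AZ} is a contraction in the relevant regime, and deduce a criterion for
absolutely continuous spectrum. We then examine the criterion near a jump. At
the jump, a resonant side branch blocks a path completely. At distance $\delta$
it transmits an amount of order $\delta\log(1/\delta)$, and this outweighs every
other change, on both sides of the jump.

{\bf Model and result}:
Put $d=2c>1$. Seen from a random node, the graph converges as $N\to\infty$ to
the Galton--Watson tree $T$ with root $o$ and Poisson$(d)$ offspring. The
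percolating cluster corresponds to $|T|=\infty$. The probability that $T$ is
finite is $d^*/d$, where $d^*<1$ solves $d^*e^{-d^*}=de^{-d}$. On every locally
finite graph $\Gamma$ is essentially self-adjoint on finitely supported
functions \cite{Woj}. Let $G(z)=\langle\delta_o,(\Gamma-z)^{-1}\delta_o\rangle$
for $\Im z>0$.

Call an open interval $I$ \emph{conducting} if, almost surely on $|T|=\infty$,
we have $\Im G(\Omega+i0)>0$ for almost every $\Omega\in I$. Such an interval
lies in the absolutely continuous spectrum. Call $I$ \emph{insulating} if almost
surely $\Gamma$ has no absolutely continuous spectrum in $I$. Let $\lambda_k$ be
the larger root of
\begin{equation}\label{root}
\lambda^2-(k+2)\lambda+1=0 .
\end{equation}
These energies are jumps of the integrated density of states of the percolating
cluster. The first, $\lambda_1=(3+\sqrt5)/2$, is one of those seen in \cite{AZ}.

\begin{theorem}
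For every sufficiently large integer $k$ there are a nonempty open interval of
values $c=(\frac14+o(1))k$ and nonempty open intervals $I_1<I_2<I_3<I_4$ such
that, for all these $c$,
\[
I_1,\ I_3\ \text{are conducting},\qquad I_2,\ I_4\ \text{are insulating}.
\]
The intervals $I_1,I_2,I_3$ lie within distance $\lambda_k^{-300}$ of
$\lambda_k$. Almost surely on $|T|=\infty$, eigenvalues of $\Gamma$ are dense in
all four intervals.
\end{theorem}

Throughout, $\lambda$ is a large real number and $\lambda/3\le d\le2\lambda/3$.
We specialise to $\lambda=\lambda_k$ after Lemma~\ref{criterion}. Unless stated
otherwise, $O(\cdot)$ and $o(1)$ refer to $\lambda\to\infty$, uniformly in $d$.
Constants $C$ may depend on $\lambda$ and $d$. No exponent has been optimised.

{\bf Integral equation}:
Let $H=\Gamma+\delta_o\delta_o^{\mathsf T}$ and
$h(z)=\langle\delta_o,(H-z)^{-1}\delta_o\rangle$. If $h_i$ are the same
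quantities for the subtrees at the children of $o$, the Schur complement formula
gives
\begin{equation}\label{rec}
h=\frac1Y,\qquad G=\frac1{Y-1},\qquad Y=1-z+\sum_i(1-h_i).
\end{equation}

We pass to real variables by the familiar Cauchy randomisation \cite{MD,AWC}.
For complex $w$ put $\tilde w=\Re w+|\Im w|\,\xi$, with an independent standard
Cauchy variable $\xi$. In law, this operation commutes with real M\"obius maps
and with sums of numbers in the same closed half-plane. Moreover, if $F$ or $-F$
is a Herglotz function and $\Omega$ is distributed as $\tilde z$, then
\begin{equation}\label{poisson}
\tilde F(\Omega+i0)\quad\text{has the same law as}\quad\tilde F(z).
\end{equation}
This is the Poisson formula for $e^{itF}$, with the sign of $t$ that makes it
bounded. We write $\mu_z$ for the law of $\tilde Y(z)$.

Given a law $A$ on $\R$, a number $D>0$ and a probability density $b$, let
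$\Psi_{A,D}\,b$ be the density of
\begin{equation}\label{psi}
\Big(X+\sum_{i=1}^M(1-x_i)\Big)^{-1}.
\end{equation}
Here $X\sim A$, $x_i\sim b$, $M$ is Poisson$(D)$ conditioned on $M\ge1$, and all
are independent.

Suppose a class $\mathcal C$ of trees has the following property. Given
$T\in\mathcal C$, the children's subtrees that belong to $\mathcal C$ are $M$
independent copies of $T$ given $\mathcal C$, and are independent of the other
children's subtrees. Let $X(z)=1-z+\sum(1-h_i)$, summed over those other
children, and let $A_z$ be the conditional law of $\tilde X(z)$. For $\Im z>0$
and every $b$,
\begin{equation}\label{identify}
\Psi_{A_z,D}^{\,n}\,b\ \longrightarrow\ \text{the law of $\tilde h(z)$ given
$T\in\mathcal C$}
\end{equation}
weakly. Indeed, the $n$th iterate amounts to inserting real values for finitely
many of the $h_v$ in generation $n$. This is a self-adjoint finite-rank change of
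$H$ in generations $n-1$ and $n$. The changed operators converge to $H$ on a
common core, hence in the strong resolvent sense. For the class of infinite
trees $D=d-d^*$, and $b=\Psi b$ is the equation of \cite{AZ}, whose variable is
$1-h$.

We write $\|\cdot\|_1$ for the total variation norm of measures, $V(b)$ for the
variation of a density $b$, and $b^\vee(y)=y^{-2}b(1/y)$ for the density of the
reciprocal. Recall that $\sup b\le V(b)$ and
$\|b(\cdot-a)-b\|_1\le|a|V(b)$. Put
\[
\Y=\{y:|y+\lambda-d|\le\lambda^{2/3}\},\qquad g_y(x)=\frac1{y+1-x}.
\]
Call $(A,D)$ \emph{admissible} if both $|D-d|$ and $\E\min(1,|X-1+\lambda|)$ are
at most $\lambda^{-200}$.

\begin{lemma}\label{contraction}
There are a probability density $s$ on $\Y$ with
$V(s),V(s^\vee)\le\lambda^{14}$, and a set $\mathcal B\ni s^\vee$ of probability
densities within $L^1$ distance $\lambda^{-100}$ of $s^\vee$, with the following
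properties. For admissible $(A,D)$ the map $\Psi_{A,D}$ preserves $\mathcal B$,
and its iterates there converge in $L^1$ to a fixed point
$b_{A,D}\in\mathcal B$. This depends continuously in $L^1$ on $D$ and on $A$ in
the weak topology. For admissible $(A',D)$ and any coupling of $X\sim A$ with
$X'\sim A'$,
\begin{equation}\label{lip}
\|b_{A',D}-b_{A,D}\|_1\le C\big(2+V(b_{A,D})\big)\,\E\min(1,|X-X'|).
\end{equation}
\end{lemma}

\begin{proof}
\emph{An approximate solution.} Let
$Y_0=1-\lambda+\lambda^{-200}\gamma+\sum_{i=1}^{L}(1-x_i)$, with $\gamma$
standard Gaussian, $L$ Poisson$(d)$ and $x_i\sim b_0$. By the Schauder--Tychonoff
theorem we can choose the law $b_0$ on the compact interval $1/\Y$ so that it is
the law of $1/Y_0$ given $Y_0\in\Y$. Let $s$ be the density of $Y_0$ given
$Y_0\in\Y$, so that $b_0=s^\vee$. Since $|x_i|\le4/\lambda$, the probability
that $Y_0\notin\Y$ decays faster than any power of $\lambda$.

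We claim that, for an absolute $\kappa>0$,
\begin{equation}\label{fourier}
|\hat b_0(t)|\le1-\kappa\qquad(\lambda^5\le|t|\le\lambda^{201}).
\end{equation}
We use Weyl differencing. Let $r$ be the least positive integer with
$a:=|t|\,r!/(\lambda-d)^{r+1}\le1$. Then $5\le r\le201$ and $a>1/\lambda$. The
integer $j=\lfloor a^{-1/r}\rfloor$ satisfies $j\le\lambda^{1/5}$ and
$2^{-r}\le aj^r\le1$. Let $S_1,\dots,S_r$ be independent sums of $j$ further
copies of $1-x_i$. Adding any subset of them to $Y_0$ shifts $L$ by at most $rj$,
so changes the law by $O(j/\sqrt d)=o(1)$ in total variation. If \eqref{fourier}
fails, each of the $2^r$ variables $\exp(it/(Y_0+\sum_{i\in I}S_i))$ is
therefore within $\sqrt{2\kappa}+o(1)$, in mean, of the same constant of modulus
one. Their alternating product is then within $2^r\sqrt{2\kappa}+o(1)$ of $1$ in
mean. Its phase, however, is the $r$-fold difference of $t/y$ with steps
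$S_i=(1+o(1))j$, and has modulus $(1+o(1))aj^r$ when $Y_0\in\Y$. This is a
contradiction for small $\kappa$.

Now $|\E e^{itY_0}|\le\exp(-\lambda^{-400}t^2/2-d(1-|\hat b_0(t)|))$. By
\eqref{fourier} and Fourier inversion, the density of $Y_0$ and its derivative
are $O(\lambda^{10})$. This gives the bounds on $V(s)$ and $V(s^\vee)$.

\emph{The linearised map.} Let $\mathcal P$ act on measures as one step of the
Markov chain $x_j=g_{y_j}(x_{j-1})$, with $y_j\sim s$. Each $g_y$ with $y\in\Y$
maps $[-1,1]$ into itself with Lipschitz constant at most $\theta=16/\lambda^2$.
Also $1/x_{j-1}=g_{y_j}(1/x_j)$. Thus $|x_j|>1$ forces
$y_1+1-x_0\in g_{y_2}\cdots g_{y_j}[-1,1]$, and so
\[
\Prob(|x_j|>1)\le2\lambda^{14}\theta^{j-1}.
\]
Run the chains from $x$ and from $0$ with the same $y_1,\dots,y_{n-1}$. Sum over
the first time $j\ge1$ at which the former is in $[-1,1]$, and use
$V(s)\le\lambda^{14}$ for the last step. This yields
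$\|\mathcal P^n\delta_x-\mathcal P^n\delta_0\|_1\le4n\lambda^{28}\theta^{n-3}$.
Hence $\|(2d\mathcal P)^{40}v\|_1\le\|v\|_1$ when $\int v=0$. For such $v$ the
norm $\tn v=\sum_{j=0}^{39}\|(2d\mathcal P)^jv\|_1$ satisfies
\[
\|v\|_1\le\tn v\le\lambda^{40}\|v\|_1,\qquad \tn{d\mathcal Pv}\le\tfrac12\tn v .
\]

\emph{The full map.} Let $\mathcal B$ consist of the probability densities with
$\tn{b-b_0}\le\lambda^{-100}$. Consider the sum in \eqref{psi}, with or without
the conditioning on $M$. Replace successively $b$ by $b_0$, $D$ by $d$, and $X$
by $1-\lambda+\lambda^{-200}\gamma$, using $V(b_0)\le\lambda^{14}$ for the last
replacement. We find that the law of the sum is within
$O(\lambda\|b-b_0\|_1+\lambda^{-186})$ of $s$. In particular
$\tn{\Psi b_0-b_0}=O(\lambda^{-146})$. The derivative of $\Psi$ at $b$ is
$D/(1-e^{-D})$ times the Markov operator in which $s$ is replaced by the law of
the unconditioned sum. On $\mathcal B$ it differs from $d\mathcal P$ by
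$O(\lambda^{-98})$ in $L^1$ operator norm. So $\Psi$ is a
$\frac34$-contraction of $\mathcal B$ into itself, and
\[
\|b_{A',D'}-b_{A,D}\|_1\le4\lambda^{40}\|(\Psi_{A',D'}-\Psi_{A,D})b_{A,D}\|_1 .
\]
Continuity of translations in $L^1$ and the bound on translations by $V$ finish
the proof.
\end{proof}

Call a real $\Omega$ \emph{regular} if $|\Omega-\lambda|<\lambda^{-300}$ and
$\Omega$ is not an eigenvalue of $H$ on any finite rooted tree. The second
condition excludes a countable set. For the class of infinite trees,
$(A_z,d-d^*)$ is admissible when $|z-\lambda|<\lambda^{-300}$, since $d^*$ is
exponentially small. The law $A_z$ is a countable mixture over finite trees, so
it is defined and weakly continuous at regular energies. By \eqref{identify},
\[
\mu_z=\frac{d^*}{d}A_z+\Big(1-\frac{d^*}{d}\Big)b_{A_z,d-d^*}^\vee .
\]
This formula extends $\mu_z$ to regular $\Omega$. The extension is jointly weakly
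continuous in the energy and in $d$, and $\|\mu_\Omega-s\|_1\le\lambda^{-99}$.

{\bf Transfer operator}:
Unmarked norms of functions now refer to $L^2(\R)$. The group $SL_2(\R)$ acts
unitarily by $(U_gf)(gx)=|g'(x)|^{-1/2}f(x)$. We identify $g_y$ with
$\left(\begin{smallmatrix}0&1\\-1&y+1\end{smallmatrix}\right)$. For a positive
measure $\mu$ of mass at most one, put
\[
Jf(x)=\frac{f(1/x)}{|x|},\qquad S_\mu f(x)=\int f(y+1-x)\,d\mu(y),\qquad
K_\mu=dJS_\mu=d\int U_{g_y}\,d\mu(y).
\]
This is the transfer operator of \cite{AAT} at the symmetric exponent. Its
spectral radius $\rho(\mu)$ is the \emph{stability eigenvalue}. Both $J$ and
$S_\mu$ are self-adjoint and $J^2=1$, so $K_\mu^*=JK_\mu J$.

For nonreal $w$ the function $\phi_w(x)=\sqrt{|\Im w|/\pi}/|x-w|$ is a unit
vector, and $J\phi_w=\phi_{1/w}$. The vector $\phi=\phi_i$ is fixed by $J$ and by
rotations. Reducing to diagonal $g$ gives the standard estimate of
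Harish-Chandra's function,
\begin{equation}\label{HC}
\langle\phi,U_g\phi\rangle
=\frac1\pi\int\frac{\|g\|\,dx}{\sqrt{(1+x^2)(\|g\|^4+x^2)}}
\asymp\frac{1+\log\|g\|}{\|g\|}.
\end{equation}
The logarithm here will produce the cusp.

\begin{lemma}\label{perron}
Let $\|\mu-s\|_1\le\lambda^{-99}$. Then
\begin{equation}\label{rough}
\rho(\mu)=\limsup_n\langle\phi,K_\mu^n\phi\rangle^{1/n}=\frac d{\lambda-d}+o(1),
\end{equation}
and $K_\mu$ has a nonnegative unit eigenvector $f_\mu$ with eigenvalue
$\rho(\mu)$. Any such vector satisfies
$\langle\phi,f_\mu\rangle\ge\lambda^{-12}$ and, for each $n$,
\begin{equation}\label{dominate}
f_\mu\le C_n\sum_{j<n}K_\mu^{2j}\phi+r_n,\qquad\|r_n\|\le2^{-n},
\end{equation}
with $C_n$ independent of $\mu$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz $|S_sf|\le\lambda^7\|f\|$. So $|S_sJS_sf(x)|$ is at most
$\lambda^7\|f\|$ everywhere, and at most $2\lambda^7\|f\|/|x|$ for
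$|x|\ge2\lambda$. Together with duality this gives
\begin{equation}\label{HS}
|K_s^2f|\le\lambda^{11}\|f\|\,\phi,\qquad
\|K_s^2f\|\le\lambda^{11}\langle\phi,|f|\rangle .
\end{equation}
In particular $K_s^2$ is Hilbert--Schmidt.

For $y_i\in\Y$, the norm of $g_{y_n}\cdots g_{y_1}$ lies between
$\prod(|y_i|-2)$ and $\prod(|y_i|+2)$. By \eqref{HC} and \eqref{HS},
$\|K_s^n\|\le\lambda^{23}(1+n)r^n$ for all $n$, with $r=d/(\lambda-d)+o(1)$. The
resolvent of $K_s$ is thus $O(\lambda^{25})$ outside the disc of radius
$r+1/\lambda$. As $\|K_\mu-K_s\|\le\lambda^{-98}$, we get
$\rho(\mu)\le r+1/\lambda$. The matching lower bound follows from \eqref{HC},
since $\mu\ge\mu\wedge s$ and the latter has mass $1-o(1)$.

Write $K_\mu^2=K_s^2+R$, where $\|R\|\le\lambda^{-96}$. The essential spectral
radius of $K_\mu$ is then less than $\rho=\rho(\mu)$. The spectral radius of a
positivity preserving operator lies in its spectrum, so $\rho$ is a pole of the
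resolvent. The leading Laurent coefficient $\Pi$ is nonzero and positivity
preserving. Since $\phi>0$, the vector $\Pi\phi$ is a nonnegative eigenvector and
$\langle\phi,\Pi\phi\rangle>0$. This proves the first equality in \eqref{rough}.

Finally, $f_\mu=\rho^{-2}(K_s^2f_\mu+Rf_\mu)$. Taking norms and using \eqref{HS}
bounds $\langle\phi,f_\mu\rangle$ from below. Iterating the identity and using
$|Ru|\le K_\mu^2|u|+\lambda^{11}\|u\|\phi$ gives \eqref{dominate}.
\end{proof}

Call $\mu$ \emph{full} if on each bounded interval it dominates a positive
multiple of Lebesgue measure. The map
$(y_1,y_2,y_3)\mapsto g_{y_3}g_{y_2}g_{y_1}$ is a diffeomorphism from
$\{y_2\ne-1\}$ onto a dense open subset of $SL_2(\R)$. For full $\mu$, the law of
a product of six factors therefore dominates a positive multiple of Haar measure
on every compact set. Averaging over $\{\|g\|\le10\}$, which is invariant under
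rotations on both sides, gives
$K_\mu^6u\ge C^{-1}\langle\phi,u\rangle\phi$ for $u\ge0$. So in
Lemma~\ref{perron},
\begin{equation}\label{lower}
f_\mu\ge C^{-1}\phi\qquad\text{if $\mu$ is full},
\end{equation}
uniformly over measures that are full with the same constants.

For two measures as in Lemma~\ref{perron}, $Jf_{\mu'}$ is an eigenvector of
$K_{\mu'}^*$, so
\begin{equation}\label{compare}
\big(\rho(\mu')-\rho(\mu)\big)\langle Jf_{\mu'},f_\mu\rangle
=\langle Jf_{\mu'},(K_{\mu'}-K_\mu)f_\mu\rangle .
\end{equation}
If $\mu$ is full, then $C^{-1}\le\langle Jf_{\mu'},f_\mu\rangle\le1$. Weak
convergence $\mu'\to\mu$ implies strong convergence $S_{\mu'}\to S_\mu$. Hence,
among these measures, \emph{$\rho$ is weakly continuous at every full $\mu$}.

{\bf Insulating and conducting regimes}:
The next lemma is a version of the criterion of \cite{AAT,AW}. We prove it
because our disorder has no density.

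\begin{lemma}\label{criterion}
Let $\Omega$ be regular, and suppose that almost surely $Y(\Omega+i0)$ exists and
differs from $0,1,\infty$. If $\rho(\mu_\Omega)<1$, then $Y(\Omega+i0)$ is almost
surely real. If $\rho(\mu_\Omega)>1$ and $\mu_\Omega$ is full, then it is almost
surely nonreal on $|T|=\infty$.
\end{lemma}

\begin{proof}
Let $z=\Omega+i\eta$, and suppose first that $\rho(\mu_\Omega)<1$. Put
$u_\eta=\E\phi_{h(z)}$, so $\|u_\eta\|\le1$. Use
$|\Im Y|^{1/2}\le\eta^{1/2}+\sum_i(\Im h_i)^{1/2}$ and the Mecke formula for the
Poisson process of children. With $Y'$ a copy of $Y$ independent of $h$,
\[
Ju_\eta(x)=\E\phi_Y(x)\le w_\eta(x)+d\,\E\frac{\sqrt{\Im h/\pi}}{|Y'+1-x-h|}
\le w_\eta(x)+dS_{\mu_z}u_\eta(x),
\qquad w_\eta(x)=\E\frac{\sqrt{\eta/\pi}}{|x-Y|}.
\]
The last inequality holds because $1/(Y'+1-x-h)$ is the Cauchy average of
$1/(\tilde Y'+1-x-h)$. We have $\|w_\eta\|\le1$, and the integral of $w_\eta$ over
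a bounded interval is at most $C\sqrt\eta\log(1/\eta)$. So $w_\eta\to0$ weakly.
Any weak limit point $u$ of $u_\eta$ thus satisfies $0\le u\le K_{\mu_\Omega}u$,
and iteration gives $u=0$. Fatou's lemma for $\E\langle\phi,\phi_h\rangle$ shows
that $h(\Omega+i0)$ is real almost surely.

Now suppose that $\rho(\mu_\Omega)>1$ and $\mu_\Omega$ is full. Write
$g^{(n)}=g_{y_n}\cdots g_{y_1}$ with independent $y_i\sim\mu_\Omega$. Let
$\dot g$ denote the derivative in the angular metric of the projective line. We
claim that, for some $n$,
\begin{equation}\label{expand}
d^n\,\Prob\big(\dot g^{(n)}(x)\ge4\big)\ge3
\qquad\text{for all }x\in\R\cup\{\infty\}.
\end{equation}
By \eqref{HC} and Jensen's inequality,
$\E\langle\phi,U_{g^{(m)}}\phi\rangle\le C_\alpha(\E\|g^{(m)}\|^{-1})^\alpha$ for
$0<\alpha<1$. Taking $\alpha$ near $1$ in \eqref{rough} shows that
$d^m\E\|g^{(m)}\|^{-1}$ is unbounded. The set $\{\dot g\ge\frac12\}$ has angular
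measure at least a constant times $\|g\|^{-1}$. By the Haar minorisation on
$\{\|g\|\le10\}$, the law of $g^{(6)}(x)$ on the event $\dot g^{(6)}(x)\ge8$
dominates a multiple of angular measure, uniformly in $x$. This proves
\eqref{expand} with $n=m+6$.

Assume, for a contradiction, that $Y(\Omega+i0)$ is almost surely real. Its law
is then $\mu_\Omega$. Put $\chi(w)=\Im w/(1+|w|^2)$. For $\Im y\le0<\Im w$,
\[
\chi(g_yw)\ge\chi(w)\,\frac{1+|w|^2}{1+|y+1-w|^2}.
\]
The last factor and $g_yw$ are continuous for $y\in\mathbb C$ and $w$ on the
Riemann sphere, and for real arguments the factor is $\dot g_y(w)$. Let $Y_i$ be
independent copies of $Y(z)$. By \eqref{expand}, tightness and uniform
continuity, there is $\epsilon>0$ such that
\[
d^n\,\Prob\big(\chi(g_{Y_n}\cdots g_{Y_1}w)\ge2\chi(w)\big)\ge2
\qquad\text{whenever }0<\eta,\chi(w)\le\epsilon .
\]
Fix a small $q>0$, and choose $a>0$ with
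$\Prob(\chi(h)>a)\le q\le\Prob(\chi(h)\ge a)$. Mark each vertex $v$ of generation
$n$, using its subtree and an independent coin, so that it is marked with
probability $q$ and only if $\chi(h_v)\ge a$. Apply the Mecke formula along the
path to $v$. The expected number of marked $v$ with $\chi(h)\ge2\chi(h_v)$ is at
least $2q-2\Prob(\chi(h)>\epsilon)$. The expected number of marked pairs is at
most $C_nq^2$. Therefore
\[
q\ge\Prob(\chi(h)\ge2a)\ge2q-C_nq^2-2\Prob(\chi(h)>\epsilon).
\]
The last probability tends to zero with $\eta$, so this is false for $q<1/C_n$.

The boundary value at the root is real exactly when those at all its children
are. Its probability $p<1$ of being real thus solves $p=e^{-d(1-p)}$. So
$p=d^*/d$, which the finite trees already account for.
\end{proof}

The hypothesis on boundary values holds for almost every $\Omega$, by Fubini's
theorem and the boundary theory of Herglotz functions. By \eqref{rec}, an interval
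is conducting if the second case applies almost everywhere in it. If the first
case does, the spectral measure at the root has no absolutely continuous part
there. Since $T$ is unimodular, a property that holds almost surely at the root
holds almost surely at every vertex \cite[Lemma~2.3]{ALy}. The interval is then
insulating.

{\bf Resonant branches}:
From now on $\lambda=\lambda_k$. This is a quadratic algebraic integer in
$(k+1,k+2)$, with conjugate $1/\lambda$. We label vertices in rounds, starting
with no labels. The rules follow the recursion for spectral atoms studied by
Salez \cite{Salez}.
\begin{itemize}
\item An unlabelled vertex all of whose children have values $h_i^*$ is labelled
\emph{closed}. Put $Y^*=1-\lambda+\sum_i(1-h_i^*)$. If $Y^*=0$, the vertex is also
called \emph{resonant}. Otherwise it receives the value $h^*=1/Y^*$.
\item An unlabelled vertex with a resonant child is labelled \emph{blocked}, and
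receives the value $h^*=0$.
\end{itemize}
Call a vertex \emph{fixed} if it receives a value, and \emph{free} if it is never
labelled. Each vertex is exactly one of resonant, fixed and free, according to
its own subtree. It is closed if and only if all its children are fixed. It is
free if and only if it has a free child and no resonant child.

A leaf has $1-h^*=\lambda/(\lambda-1)$. By \eqref{root}, the centre of a star with
$k$ leaves is resonant, so the root is blocked with positive probability. Two
such stars attached to one vertex carry an antisymmetric eigenvector of
$\Gamma$, as in \cite{KE}. This produces the jump at $\lambda_k$.

\begin{lemma}\label{arith}
Let $\sigma$ be the spectral measure of $H$ at $o$. If $o$ is resonant, $\sigma$
has an atom at $\lambda$. If $o$ is fixed, it has none, the measure
$d\tau=d\sigma(x)/(x-\lambda)^2$ has finite mass $B\ge|h^*|^2$, and
\begin{equation}\label{taylor}
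h(z)=h^*+(z-\lambda)B+(z-\lambda)^2F(z),\qquad F(z)=\int\frac{d\tau(x)}{x-z}.
\end{equation}
Moreover,
\begin{equation}\label{moment}
\Prob(o\text{ is not free})+\E[B;\,o\text{ is fixed}]\le e^{-\lambda/7}.
\end{equation}
The joint law of the label and value of $o$ is continuous in $d$ in total
variation.
\end{lemma}

\begin{proof}
Starting from a labelled root, keep all children of each closed vertex, and one
previously labelled resonant child of each blocked vertex. This gives a finite
subtree $T_0$, at least half of whose vertices are closed. There are at most
$8^n$ plane trees on $n$ vertices with each vertex marked closed or blocked. The
expected number of embeddings of one with $j$ closed vertices is
$d^{n-1}e^{-dj}$. Thus
\begin{equation}\label{witness}
\Prob(|T_0|=n)\le(8de^{-d/2})^n .
\end{equation}
The root is labelled by round $|T_0|$, and its status after $n$ rounds depends
only on $n$ generations. So \eqref{witness} also gives the continuity in $d$.

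By induction there is a vector $\psi$, supported on the closed vertices of $T_0$,
with
\[
(H-\lambda)\psi=\delta_o,\ \ \psi(o)=h^*\quad(o\text{ fixed}),\qquad
(H-\lambda)\psi=0,\ \ \psi(o)=1\quad(o\text{ resonant}).
\]
At a blocked root take minus the vector of the resonant child. At a closed root
use $(H-\lambda)(\delta_o+\sum_i\psi_i)=Y^*\delta_o$. The claim for a resonant
root follows. For a fixed root, $d\sigma=(x-\lambda)^2d\sigma_\psi$, where
$\sigma_\psi$ is the spectral measure of $\psi$. Hence $\sigma(\{\lambda\})=0$
and $h^*=\int d\sigma/(x-\lambda)$, which gives \eqref{taylor} and
$|h^*|^2\le B$. Also $B\le\|\psi\|^2$ for every finitely supported solution of
$(H-\lambda)\psi=\delta_o$.

Regard this equation as a finite linear system over $\mathbb Z[\lambda]$, whose
unknowns are the values at the closed vertices of $T_0$. The column of $v$ has
absolute sum at most $2\deg v+\lambda$, also after conjugating $\lambda$. Here
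$\deg v$ is one plus the number of children, and $\sum\deg v\le2n$. Every minor
and its conjugate therefore have modulus at most
$(4+\lambda)^n\le(2\lambda)^n$. Their product is an integer, so a nonzero minor
has modulus at least $(2\lambda)^{-n}$. Cramer's rule gives a solution with
$\|\psi\|^2\le n(2\lambda)^{4n}$. Summing against \eqref{witness} proves
\eqref{moment}.
\end{proof}

Let $p_{\rm c}$ and $p_{\rm f}$ be the probabilities that $o$ is closed and free.
By Poisson thinning, the trees with free root form a class to which
\eqref{identify} applies, with $D_*=dp_{\rm f}$. The other children are now the
fixed ones. Write $A'_z$ for the corresponding law of $\tilde X(z)$, and $A_*$
for the law of $X^*=1-\lambda+\sum_{\rm fixed}(1-h_i^*)$. By \eqref{moment}, the
pairs $(A_*,D_*)$ and $(A'_z,D_*)$ with $|z-\lambda|<\lambda^{-300}$ are
admissible, and $\E(X^*)^2=O(\lambda^2)$. Define
\[
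b_*=b_{A_*,D_*},\qquad \mu_*=p_{\rm c}A_*+p_{\rm f}b_*^\vee,\qquad
\rho_*(d)=\rho(\mu_*).
\]
Blocked roots are omitted from $\mu_*$, and $\|\mu_*-s\|_1\le\lambda^{-99}$. By
\eqref{taylor}, $A'_{\lambda+i\eta}\to A_*$. Hence $b_*$ is the limiting law of
$\tilde h(\lambda+i\eta)$ for a free root, and does not depend on the choice of
$s$.

The measures $\mu_*$ and $\mu_\Omega$ are full, uniformly in regular $\Omega$. To
see this, note that for $b\in\mathcal B$,
\[
b*b\ge(b\wedge b_0)*(b\wedge b_0)\ge b_0*b_0-2\lambda^{-86}.
\]
The density $b_0*b_0$ is continuous and supported in $[-8/\lambda,0]$, so
$b*b\ge1$ on a fixed interval. Thus there is an open interval $I\subset(2,3)$ such
that a sum of $2j$ terms $1-x_i$ has density bounded below on compact subsets of
$jI$. These intervals cover a half-line to the right. Next, a star with $k+1$
leaves has $1-h^*=1/\lambda$. A vertex whose children are $k$ leaves and one such
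star is therefore fixed, with $1-h^*=1-\lambda$. At regular energies this finite
tree has $1-h\in[-2\lambda,-1]$. Adding copies of it as children moves the
half-line arbitrarily far to the left, which proves fullness.

It follows that $\rho_*(d)$ is continuous, and that $\rho(\mu_\Omega)$ is jointly
continuous in $d$ and regular $\Omega$.

{\bf Regularity at the jump}:
To use \eqref{lip} and \eqref{compare} at first order, we need one derivative of
the density and one of the eigenvector. Both follow from inequalities of
Lasota--Yorke type. Put $W(b)=V(b^\vee)$. This is the variation of $x^2b(x)$
around the projective line, and it bounds $\sup x^2b(x)$.

\begin{lemma}\label{BV}
Both $V(b_*)$ and $W(b_*)$ are finite.
\end{lemma}

\begin{proof}
For probability densities,
\begin{equation}\label{tame}
W(b^{*j})\le3j^2W(b),\qquad W(b(\cdot-a))\le6W(b)+6a^2V(b).
\end{equation}
Indeed, a rational function of degree at most two with values in $[0,j]$ has
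variation at most $2j$. Apply the product rule to the identities
\[
y^2b^{*j}(y)=j\,\E\Big[\frac{y^2}{(y-S)^2+x_2^2+\dots+x_j^2}\,(y-S)^2b(y-S)\Big],
\qquad
(x+a)^2b=\frac{(x+a)^2}{x^2+a^2}\,(x^2b+a^2b),
\]
where $S=x_2+\dots+x_j$ and the $x_i\sim b$ are independent. The first identity
comes from inserting $1=\sum_ix_i^2/\sum_lx_l^2$ in the convolution. The two
fractions lie in $[0,j]$ and $[0,2]$, which gives \eqref{tame}.

For $b\in\mathcal B$, writing one factor as $b_0+(b-b_0)$ gives
$V(b^{*j})\le\lambda^{14}+\frac12V(b^{*(j-1)})$. So
$V(b^{*j})\le2\lambda^{14}+2^{1-j}V(b)$. Let $\Psi=\Psi_{A_*,D_*}$. Then
$(\Psi b)^\vee$ is the density of $X^*+M-\sum_{i\le M}x_i$. Averaging our bounds
over $X^*$ and $M$ yields
\[
W(\Psi b)\le2\lambda^{14}+e^{-\lambda/7}V(b),\qquad
V(\Psi b)\le\lambda^3W(b)+\lambda^{17}+e^{-\lambda/7}V(b).
\]
Thus $V+\lambda^4W$ is at least halved by $\Psi$, up to an additive constant. It
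stays bounded along $\Psi^nb_0$, and lower semicontinuity in $L^1$ finishes the
proof.
\end{proof}

\begin{lemma}\label{sobolev}
The eigenvector $f_*=f_{\mu_*}$ can be chosen in $H^1(\R)$.
\end{lemma}

\begin{proof}
Let $\mathcal H$ consist of the $f$ with $f,Jf\in H^1(\R)$. Put
$\bar\partial f=x^2f'+xf=-J(Jf)'$ and
$\|f\|_{\mathcal H}=\|f\|+\|f'\|+\|\bar\partial f\|$. Division by $\phi$
identifies $\mathcal H$ with $H^1$ of the projective line, so it embeds compactly
in $L^2$. The one-dimensional Sobolev inequality for $f$ and $Jf$ gives
\begin{equation}\label{agmon}
|f|\le C\|f\|^{1/2}\|f\|_{\mathcal H}^{1/2}\,\phi .
\end{equation}
Translation by $a$ has norm $O(1+a^2)$ on $\mathcal H$. By \eqref{moment}, the
part $p_{\rm c}A_*$ of $\mu_*$ therefore contributes to $K=K_{\mu_*}$ an operator
of norm at most $e^{-\lambda/8}$ on $\mathcal H$.

Up to a reflection, the other part of $S_{\mu_*}$ is convolution with
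$m(u)=p_{\rm f}b_*^\vee(u-1)$. Lemma~\ref{BV} and \eqref{tame} show that $V(m)$
and $W(m)$ are finite, so $|u|m(u)\le C\phi(u)$. We have
$\|(m*f)'\|\le V(m)\|f\|$. For the other derivative, put
$r=(u+v)^2/(u^2+v^2)\in[0,2]$, and split $x^2=ru^2+rv^2$ on the line $u+v=x$.
Differentiating the first part in $u$ and the second in $v$ gives
\[
\bar\partial(m*f)(x)=\int_{u+v=x}
\Big[r\,(u^2m)'(u)f(v)+r\,m(u)\bar\partial f(v)
+\big(u^2\partial_ur+v^2\partial_vr+rv-u-v\big)m(u)f(v)\Big].
\]
Here $(u^2m)'$ is a finite measure, and the last coefficient has modulus at most
$6|u|$. Since $\phi*\phi\in L^2$, \eqref{agmon} yields
\[
\|\bar\partial(m*f)\|\le2\|\bar\partial f\|+C\|f\|^{1/2}\|f\|_{\mathcal H}^{1/2}.
\]
To see that $m*f\in\mathcal H$, apply these bounds first to compactly supported
truncations of $m$, and pass to a weak limit.

The operator $J$ exchanges the two derivatives. For
$\mathcal N(f)=\|f'\|+\lambda^2\|\bar\partial f\|$ we conclude that
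\[
\mathcal N(Kf)\le\tfrac1{10}\mathcal N(f)+C\|f\| .
\]
By \eqref{rough}, $\rho_*>\frac13$. So for $t>\rho_*$ the Neumann series for
$f_t=(t-K)^{-1}\phi\ge0$ converges in $\mathcal H$, and
$\mathcal N(f_t)\le C(1+\|f_t\|)$. Pairing with a nonnegative eigenvector of $K^*$
shows that $\|f_t\|\to\infty$ as $t\downarrow\rho_*$. Any $L^2$ limit point of
$f_t/\|f_t\|$ is the required vector.
\end{proof}

{\bf The cusp}:
We can now compare the jump with the energies on either side of it.

\begin{lemma}\label{cusp}
Fix $\lambda=\lambda_k$ large and $d\in[\lambda/3,2\lambda/3]$. On each side of
$\lambda$ there are regular $\Omega_j\to\lambda$ such that
$\rho(\mu_{\Omega_j})\to\rho_*(d)$ and
\begin{equation}\label{gain}
\rho(\mu_{\Omega_j})\ge\rho_*(d)
+C^{-1}|\Omega_j-\lambda|\log\frac1{|\Omega_j-\lambda|}.
\end{equation}
\end{lemma}

\begin{proof}
In this proof $o(\cdot)$ refers to $\delta\to0$. For almost every regular
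$\Omega$, boundary values exist almost surely and $\mu_\Omega$ is the law of
$\tilde Y(\Omega+i0)$. Split it according to whether the root is closed, free or
blocked. By \eqref{identify} and the continuity in Lemma~\ref{contraction},
\begin{equation}\label{split}
\mu_\Omega=p_{\rm c}A'_\Omega+p_{\rm f}\,b_{A'_\Omega,D_*}^\vee+\beta_\Omega ,
\end{equation}
where $\beta_\Omega$ is the part from blocked roots. Let $\Omega$ be uniform on
$\lambda+[\delta,2\delta]$, or on $\lambda-[\delta,2\delta]$. Its density is at
most $5\pi$ times that of $\tilde z$ for $z=\lambda+i\delta$, so \eqref{poisson}
bounds averages over $\Omega$.

\emph{Fixed children.} In \eqref{taylor}, the number
$\epsilon=\delta|F(\lambda+i\delta)|$ is at most $B$, and it tends to
$\tau(\{\lambda\})=0$. For a tree with fixed root, the average of
$\min(1,|\tilde h(\Omega+i0)-h^*|)$ over $\Omega$ and $\xi$ is at most
\[
2\delta B+5\pi\,\E_\xi\min\big(1,4\delta\epsilon(1+|\xi|)\big)
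\le2\delta B+C\delta\epsilon\log\Big(2+\frac1{\delta\epsilon}\Big).
\]
After division by $\delta\log(1/\delta)$, this tends to zero and is bounded by
$C(1+B)$. By \eqref{moment} we may use dominated convergence. Summing over fixed
children gives couplings of $X'\sim A'_\Omega$ and $X^*\sim A_*$ for which
\begin{equation}\label{background}
\omega(\Omega):=\E\min(1,|X'-X^*|)\quad\text{has average }
o\big(\delta\log(1/\delta)\big).
\end{equation}

\emph{Blocked roots.} Let $Y_1(z),Y_2(z),\dots$ come from further independent
trees, and put
\[
Z_n(z)=Y(z)+1-g_{Y_n(z)}\cdots g_{Y_1(z)}(i)\qquad(n\ge0).
\]
Suppose $o$ is blocked, and let $Z$ be $Y$ or one of the $Z_n$. Then $-Z$ is a
Herglotz function, and its measure has an atom at $\lambda$ by
Lemma~\ref{arith}. So $Z=r/(z-\lambda)+Z^\circ$, where $r>0$, $-Z^\circ$ is
Herglotz, and $\delta Z^\circ(\lambda+i\delta)\to0$. By \eqref{poisson},
\begin{equation}\label{pole}
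(\Omega-\lambda)\tilde Z(\Omega+i0)\to r>0
\quad\text{in probability on the event that $o$ is blocked.}
\end{equation}
Markov's inequality and a diagonal choice now give deterministic regular
$\Omega_j$, with $\delta_j=|\Omega_j-\lambda|\to0$, along which \eqref{split}
holds, $\omega(\Omega_j)=o(\delta_j\log(1/\delta_j))$, and \eqref{pole} holds for
$Y$ and every $Z_n$.

\emph{Comparison.} Abbreviate the objects at $\Omega_j$ by
$\mu_j,\beta_j,K_j,f_j$. By \eqref{lip} and Lemma~\ref{BV}, the free parts of
$\mu_j$ and $\mu_*$ differ by at most $C\omega(\Omega_j)$ in total variation. By
Lemma~\ref{sobolev}, the closed parts satisfy
\[
\|(S_{A'_{\Omega_j}}-S_{A_*})f_*\|\le(2+\|f_*'\|)\,\omega(\Omega_j).
\]
Thus \eqref{compare} becomes
\begin{equation}\label{main}
\big(\rho(\mu_j)-\rho_*\big)\langle Jf_j,f_*\rangle
=\kappa_j+o\big(\delta_j\log(1/\delta_j)\big),\qquad
\kappa_j=\langle Jf_j,K_{\beta_j}f_*\rangle ,
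\end{equation}
with $C^{-1}\le\langle Jf_j,f_*\rangle\le1$. By \eqref{pole}, $\beta_j$ gives mass
at least $C^{-1}$ to $\{C^{-1}\le\delta_j|y|\le C\}$. Using \eqref{lower} and
\eqref{HC},
\[
\kappa_j\ge C^{-1}\int\langle\phi,U_{g_y}\phi\rangle\,d\beta_j(y)
\ge C^{-1}\delta_j\log(1/\delta_j).
\]
This proves \eqref{gain} for large $j$.

It remains to show that $\kappa_j=d\langle S_{\beta_j}f_j,f_*\rangle\to0$. By
\eqref{dominate}, it suffices that $S_{\beta_j}K_j^n\phi\to0$ weakly for each $n$.
These functions have norm at most $d^n$. Since $\phi^2$ is the standard Cauchy
density, Cauchy--Schwarz bounds their squares by $d^{2n}$ times the density of
$y+1-g_{y_n}\cdots g_{y_1}(\xi)$, with $y\sim\beta_j$ and $y_i\sim\mu_j$. This is
the density of $\tilde Z_n(\Omega_j+i0)$ on the blocked event. By \eqref{pole},
its integral over each bounded interval tends to zero.
\end{proof}

\begin{proof}[Proof of the Theorem]
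By \eqref{rough}, the continuous function $\rho_*$ is $\frac12+o(1)$ at
$d=\lambda/3$ and $2+o(1)$ at $d=2\lambda/3$. Let $d_k$ be the first point at
which it equals $1$. Then $d_k=(\frac12+o(1))k$. At $d=d_k$, Lemma~\ref{cusp}
gives regular energies $E_1<\lambda<E_3$ at which $\rho>1$. By continuity this
remains true at some $d'<d_k$, as close to $d_k$ as we wish. Since
$\rho_*(d')<1$, Lemma~\ref{cusp} at $d'$ gives a regular $E_2\in(E_1,E_3)$ at
which $\rho<1$. By joint continuity, the three inequalities persist for $d$ near
$d'$ and regular $\Omega$ in disjoint open intervals $I_i\ni E_i$.
Lemma~\ref{criterion} shows that $I_1$ and $I_3$ are conducting and $I_2$ is
insulating.

Take $I_4=(1.2k,1.4k)$. For almost every $\Omega\in I_4$ we may apply
Lemmas~\ref{contraction}--\ref{criterion} with $\Omega$ itself in place of
$\lambda$. Then \eqref{rough} gives $\rho(\mu_\Omega)\le\frac57+o(1)$, so $I_4$ is
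insulating.

Finally, every pole of $h$ for a finite tree is almost surely an eigenvalue of
$\Gamma$ on $|T|=\infty$, because two copies of that tree are attached to some
vertex. These poles are dense in $(1,\infty)$. For suppose an open interval
$I\subset(1,\infty)$ contains none. On $I$, every finite tree has $Y\ne0$ and
$dY/d\Omega\le-1$, so $|Y(\Omega)|\ge\operatorname{dist}(\Omega,\partial I)$. Take
a transcendental $\Omega\in I$. A large star has $0<1-h<1$. A vertex with a
suitable number of such stars as children has $0<Y<1$, hence $1-h<0$. The ratio
of these two functions $1-h$ is rational over $\mathbb Q$. It is negative at
$\Omega$ and tends to $1$ at infinity, so it is nonconstant and its value at
$\Omega$ is irrational. Nonnegative integer combinations of the two values are
therefore dense in $\R$. By \eqref{rec} some finite tree has $|Y(\Omega)|$
arbitrarily small, a contradiction.
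\end{proof}

{\bf Discussion}:
The doubt raised in \cite{AZ} survives the removal of the discrete eigenvalues.
For the connectivities in the Theorem, the absolutely continuous spectrum of the
percolating cluster is disconnected, and it has at least three boundary points
between $I_1$ and $I_4$. No description by a single conducting band can thus hold
for all large $c$. Lemma~\ref{cusp} also shows that the local monotonicity proved
in \cite{AL} for smooth potentials fails for this model, although by
\eqref{rough} the stability eigenvalue is within $o(1)$ of a strictly decreasing
function of the energy.

The resonant branches responsible are at least exponentially rare in $c$. The
proof gives no useful lower bound on the widths of $I_1,I_2,I_3$ or of the
interval of connectivities, and we do not expect the effect to be visible in
population dynamics at large $c$. We have not shown that the spectrum in the
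insulating intervals is pure point, nor treated eigenvectors at finite $N$.
Arithmetic enters through the bound on minors in Lemma~\ref{arith}, which
deteriorates for jump energies of high algebraic degree. Whether such jumps also
create cusps, and whether some $c$ has infinitely many mobility edges, remains
open.

\begin{thebibliography}{99}
\bibitem{BM} G. Biroli and R. Monasson, J. Phys. A {\bf 32}, L255 (1999).
\bibitem{AZ} T. Aspelmeier and A. Zippelius, \emph{The integrated density of
states of the random graph Laplacian}, arXiv:1008.1087.
\bibitem{AB} A. Arras and C. Bordenave, Commun. Math. Phys. {\bf 403}, 495 (2023).
\bibitem{BO} S. Becker and I. Oltman, \emph{Quantum percolation conjecture on
regular trees}, arXiv:2609.38017.
\bibitem{BCS} E. Bordiga, G. Cipolloni and M. Salvi, \emph{Sharp threshold for the
emergence of absolutely continuous spectrum in Galton--Watson trees},
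arXiv:2612.26946.
\bibitem{AAT} R. Abou-Chacra, P. W. Anderson and D. J. Thouless, J. Phys. C
{\bf 6}, 1734 (1973).
\bibitem{AW} M. Aizenman and S. Warzel, J. Eur. Math. Soc. {\bf 15}, 1167 (2013).
\bibitem{Bapst} V. Bapst, J. Math. Phys. {\bf 55}, 092101 (2014).
\bibitem{AL} A. Aggarwal and P. Lopatto, \emph{Mobility edge for the Anderson
model on the Bethe lattice}, arXiv:2503.08949.
\bibitem{SWF} G. Schubert, A. Wei{\ss}e and H. Fehske, \emph{Unusual localisation
effects in quantum percolation}, arXiv:cond-mat/0406750.
\bibitem{Harris} A. B. Harris, Phys. Rev. Lett. {\bf 49}, 296 (1982).
\bibitem{BG} M. Bauer and O. Golinelli, Phys. Rev. Lett. {\bf 86}, 2621 (2001).
\bibitem{Woj} R. K. Wojciechowski, \emph{Stochastic completeness of graphs},
arXiv:0712.1570.
\bibitem{MD} J. D. Miller and B. Derrida, J. Stat. Phys. {\bf 75}, 357 (1994).
\bibitem{AWC} M. Aizenman and S. Warzel, Probab. Theory Relat. Fields {\bf 163},
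61 (2015).
\bibitem{ALy} D. Aldous and R. Lyons, Electron. J. Probab. {\bf 12}, 1454 (2007).
\bibitem{Salez} J. Salez, \emph{Spectral atoms of unimodular random trees},
arXiv:1609.09374.
\bibitem{KE} S. Kirkpatrick and T. P. Eggarter, Phys. Rev. B {\bf 6}, 3598 (1972).
\end{thebibliography}

\end{document}
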